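# Learning with Error-Correcting Output Codes: Near-Optimal Error Bounds for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate an error-correcting output code (ECOC) can be when its base classifiers must be learned from $m$ noiseless examples. For a problem with $k$ classes and DS dimension $d$, the best unrestricted learner has error of order $d/m$. We show that binary classifiers, trained separately on the columns of a ternary code and combined by Hamming decoding, achieve $O(d\log m/m)$ however large $k$ is. Purely binary codes also achieve a rate independent of $k$, and $(d+2)$-ary codes achieve the optimal rate. We then prove lower bounds for all codes, base learners and loss-based decoders. For large $d$, the best worst-case error of binary and ternary codes stays of order $d\log k/m$ from length $O(\log k)$ up to $k^{\Theta(d)}$. No length avoids a factor $\log\min\{k,d\}$.

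## I. Introduction

An error-correcting output code turns a problem with $k$ classes into an ensemble of $n$ smaller problems. Each class receives a row of a $k\times n$ matrix $M$, and one base classifier is trained per column. A new point is assigned to the class whose row is closest to the classifiers' outputs [1]. The entries may be binary, ternary with a zero that leaves a class out [2], or $N$-ary [3].

Most ECOC bounds take the base classifiers as given. Guruswami and Sahai [4] bound the multiclass error by a multiple of the average bit error $\bar e$, and [7], [8] give related bounds for regret. Nguyen et al. [5] show that the error decays exponentially in $n$ when the bit errors are independent or suitably weakly correlated. They also propose comparing binary with $N$-ary codes. Kumoi et al. [6] find error exponents under a Gaussian noise model. None of this tells us whether good base classifiers can be learned. Indeed, random codes perform poorly when the base classifiers come from a fixed class of small VC dimension [9].

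In this paper we ask what ECOC can achieve from data, and how the answer depends on the length and the alphabet of the code.

Let $X$ be countable, let $Y=[k]$ with $k\ge2$, and let $H\subseteq Y^X$ be a hypothesis class. Points $x_1,\dots,x_m,x$ are drawn independently from an unknown distribution, and $y_i=h(x_i)$ for an unknown target $h\in H$. The *error rate* $\mathcal E$ is the probability, over the sample and $x$, that the prediction differs from $h(x)$. Upper bounds below hold for all distributions and targets. Lower bounds hold for some distribution and target. We write $\log$ for $\log_2$.

An *$N$-ary scheme* consists of a matrix $M$ over $N\ge2$ symbols and learners $L_1,\dots,L_n$. These may depend on $H$ and $m$. Learner $L_j$ receives only the pairs $(x_i,M_j(y_i))$, where $M_j(y)$ is the entry in row $y$ and column $j$, and it outputs a symbol at $x$. The learners do not communicate. The decoder chooses the row nearest in Hamming distance.

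A *binary* scheme has entries $\pm1$. A *ternary* scheme, as in [2], also allows the entry $0$. Examples with entry $0$ are withheld from $L_j$, the outputs are still $\pm1$, and a zero contributes $1/2$ to the distance. Thus both kinds of scheme use only binary classifiers.

For lower bounds we allow *additive schemes*. Here $L_j$ outputs an arbitrary real cost for each symbol, and the decoder chooses the row of least total cost. This covers Hamming, Euclidean and loss-based decoding, and it covers ternary schemes with $N=3$. Ties always go to the smallest label.

For a finite set $V\subseteq X$, a nonempty subset of $Y^V$ is a *pseudo-cube* if each member has, for every $v\in V$, a neighbor in the subset that differs from it at $v$ only. The *DS dimension* of $H$ is the largest $|V|$ for which $H|_V$ contains a pseudo-cube [10]. It characterizes multiclass learnability [11]. Building on [12], Pabbaraju [13] showed that the optimal error rate for DS dimension $d$ is of order $d/m$, whatever $k$ is.

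For output codes, combining [4] with standard arguments [14], [15] gives the following.

**Theorem 1 (Baseline Bound).** *Let $H$ have DS dimension at most $d$, where $d\ge1$. Let $M$ be binary with minimum row distance at least $n/4$. Such a matrix exists whenever $n\ge16\ln k$. Then suitable base learners achieve*
$$\mathcal E\le 8\bar e\le\frac{16\,d\log(3k)}{m+1}.$$

This bound does not improve with $n$, and it becomes vacuous as $k$ grows. Many learning principles do fail for some hypothesis classes of bounded DS dimension once $k$ is unbounded. Examples are proper learning [10], bounded-size sample compression [16] and local regularization [17]. We know of no earlier bound for output codes that holds for general $H$ and is independent of $k$. Our main result gives such bounds, together with their limits.

**Theorem 2 (Main Result).** *Let $d,m\ge1$. Parts 1–3 hold for every $H$ of DS dimension at most $d$ and use Hamming decoding.*

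1. *Ternary Bound: Some ternary scheme of length at most $k^{12d}$ has*
$$\mathcal E\le\frac{19\,d\log(3\min\{k,m+1\})}{m+1}.$$
2. *Binary Bound: Some binary scheme has*
$$\mathcal E\le\frac{14\,d^2\log^2(3m+3)}{m+1}.$$
3. *$N$-ary Bound: If $N\ge d+2$, some $N$-ary scheme has $\mathcal E\le d/(m+1)$.*
4. *Lower Bound: For all $k,d,N$ there is a class $H$ of DS dimension at most $d$ on which every additive $N$-ary scheme, of any length and possibly randomized, has*
$$\mathcal E\ge\frac1{256}\min\Big\{1,\ \frac{d\,(1+\log_N\kappa)}{m}\Big\}\tag{1}$$
*with $\kappa=\min\{k,d\}$. If $d\ge32$, the same statement holds with $\kappa=k$ for schemes of length at most $k^{d/16}$.*

At any fixed error rate below $1/256$, ternary codes therefore have worst-case sample complexity $\Theta(d\log\min\{k,2d\})$, compared with $\Theta(d)$ for unrestricted learners.

## II. Ternary Codes

In this section we prove part 1 of Theorem 2. For $m\ge k$ it follows from Theorem 1, so it remains to prove the following.

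**Theorem 3.** *Let $m<k$. There is a ternary matrix of length at most $k^{12d}$, depending only on $k$ and $d$, for which suitable base learners achieve $\mathcal E\le19d\log(3m+3)/(m+1)$. Each column is a Hadamard column with at most $d$ entries replaced by zeros.*

Here and in Section III we write
$$t=m+1,\quad K=(3t)^d,\quad V=\{x_1,\dots,x_m,x\},\quad W=H|_V .$$
Note that $K\ge6$. We let $S=\{y_1,\dots,y_m\}$ and $y^*=h(x)$, so that $h(V)=S\cup\{y^*\}$. We call $x$ *fresh* if it is not a training point.

We use three known facts. Proofs of the first and third are recalled in the appendix.

**Lemma 4 ([12]).** *Let $U\subseteq Y^V$ have DS dimension at most $d$, and put $d'=\min\{d,|V|\}$. Every function $U\to\mathbb Q$ is a rational linear combination of indicators $\mathbf 1[g|_T=a]$, where $T\subseteq V$, $|T|=d'$ and $a\in U|_T$. In particular,*
$$|U|\le\sum_{|T|=d'}\big|\,U|_T\,\big|.\tag{2}$$

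**Lemma 5 ([14]).** *For every nonempty $F\subseteq\{\pm1\}^V$ there is a rule that guesses $f(v)$ from $v$ and $f|_{V\setminus\{v\}}$, and that errs for each $f\in F$ at no more than $\mathrm{VC}(F)\le\log|F|$ points $v$.*

We fix one such *one-inclusion rule* for each $V$ and $F$. If $x$ is not fresh, the rule copies the observed value. If $x$ is fresh and the observations are inconsistent with $F$, it returns $+1$.

**Lemma 6.** *Suppose a scheme errs only when $x$ is fresh and lies in a set of at most $b$ points determined by $V$ and $h$. Then $\mathcal E\le b/t$.*

The next lemma is our main tool. It shows that $d$ well-chosen labels narrow a hypothesis down to $t^{O(d)}$ possibilities, even if we are not told where those labels occur. The peeling is in the spirit of recursive teaching [18].

**Lemma 7 (Key Lemma).** *There is a family $\mathcal K$ of nonempty sets $B\subseteq Y$ of size at most $d$, called keys, with the following properties.*

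*(a) Each key $B$ has a positive integer weight $w_B\le|W|^2$ and a nonempty subclass $W_B\subseteq W$ with $|W_B|\le K^3$.*

*(b) For every $g\in W$, some key is contained in $g(V)$. Let $w$ be the largest weight of such a key, and call the keys $B\subseteq g(V)$ of weight $w$ principal for $g$. Then $g\in W_B$ for every principal key $B$.*

*(c) The other keys contained in $g(V)$ have total weight at most $w/6$.*

*Proof.* A *tag* of $g$ is a nonempty subset of $g(V)$ of size at most $d$. Each $g$ has at most $t^d\le K$ tags.

Conversely, the members of any $U\subseteq W$ have at least $|U|/K$ distinct tags between them. Indeed, each pair $(T,g|_T)$ counted in (2) produces the tag $g(T)$. A given tag arises from at most $\binom{|V|}{d'}(d')^{d'}\le(et)^{d'}\le K$ pairs.

Set $U_0=W$. Call a tag *light at stage $s$* if it belongs to at least one and at most $K^3$ members of $U_s$. Let $U_{s+1}$ consist of the members of $U_s$ with no light tag. Every tag of a member of $U_{s+1}$ belongs to more than $K^3$ members of $U_s$, so there are at most $K|U_s|/K^3$ such tags. The preceding paragraph gives
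$$|U_{s+1}|\le|U_s|/K.$$
Hence the last stage $s_*$ with $U_{s_*}\neq\emptyset$ satisfies $K^{s_*}\le|W|$.

The keys are the tags that are light at some stage. That stage $s$ is unique, since all hypotheses with the tag are then removed. Put
$$W_B=\{g\in U_s:B\subseteq g(V)\},\qquad w_B=K^{2(s_*-s)}.$$
This gives (a). If $g\in U_s\setminus U_{s+1}$, then $g$ has a light tag at stage $s$ and none earlier, which gives (b). The other keys in $g(V)$ number at most $K$, and each has weight at most $w/K^2$. This gives (c). ∎

The construction depends only on $H$ and $V$. A binary learner that knew a principal key would face a class of VC dimension $O(d\log t)$, but it cannot see which labels occur. We therefore let every key vote, and use zero entries to cancel the keys that do not occur. A wrong candidate label can activate extra keys. To make this harmless, keys will contribute only penalties.

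*Proof of Theorem 3.* Let $q$ be the power of two with $k\le q<2k$. Let $\varphi_1,\dots,\varphi_q:Y\to\{\pm1\}$ be the columns formed by the first $k$ rows of the Sylvester–Hadamard matrix of order $q$. Then $\varphi_1\equiv1$, and distinct labels differ in exactly $q/2$ columns.

*Step 1: a penalty.* For a key $B$, let $p_{B,j}$ be the guess at $x$ of the one-inclusion rule for $\{\varphi_j\circ g:g\in W_B\}$, given the values $\varphi_j(y_i)$. Let $\delta_B(y)$ be the fraction of indices $j$ with $p_{B,j}\ne\varphi_j(y)$. Define
$$\Pi(y)=\sum_{B\in\mathcal K}w_B\,\mathbf 1[B\subseteq S\cup\{y\}]\,\delta_B(y).$$

*Step 2: minimizing $\Pi$ is accurate.* Suppose $h|_V$ has $r\ge1$ principal keys, of weight $w$. Let $\alpha$ be the average of $\delta_B(y^*)$ over these keys, and let $\beta$ be the fraction of them not contained in $S$. Lemma 7(c) gives
$$\Pi(y^*)\le rw\alpha+w/6.$$
For $y\ne y^*$ we have $\delta_B(y)\ge\frac12-\delta_B(y^*)$. All terms of $\Pi$ are nonnegative, so keeping only the principal keys contained in $S$ yields
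$$\Pi(y)\ge rw\Big(\frac{1-\beta}2-\alpha\Big).$$
Thus $y^*$ is the unique minimizer unless
$$6\alpha+\tfrac32\beta\ge1.\tag{3}$$

If $x$ is not fresh, then $\alpha=\beta=0$. Now fix $V$ and $h$, and let each point of $V$ in turn be the fresh test point. Every principal key has $h|_V\in W_B$, so Lemma 5 gives
$$\sum_x\alpha\le\log K^3=3d\log(3t).$$
A principal key fails to lie in $S$ only if $x$ is the sole point of $V$ carrying one of its labels. Hence $\sum_x\beta\le d$. It follows that (3) holds for at most
$$18d\log(3t)+\tfrac32d\le19d\log(3t)$$
points. Lemma 6 gives the claimed error rate.

*Step 3: Hamming decoding minimizes $\Pi$.* For $j\in[q]$ and $Z\subseteq Y$ with $|Z|\le d$, take the column $y\mapsto\varphi_j(y)\mathbf 1[y\notin Z]$. Its learner receives all $m$ examples exactly when $Z\cap S=\emptyset$. In that case, given $x$, it knows $V$ and all the values $\varphi_j(y_i)$. It can therefore always compute the integer
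$$c_{j,Z}=\mathbf 1[Z\cap S=\emptyset]\,(-1)^{|Z|}\sum_{B\in\mathcal K,\ B\supseteq Z}w_B\big(p_{B,j}-q\,\mathbf 1[j=1]\big).$$

By (2), $|W|\le(tk)^d\le k^{2d}$. There are at most $k^d$ keys, so $|c_{j,Z}|\le(q+1)k^{5d}\le C$, where $C=k^{5d+2}$. Repeat the column $2C$ times. The first $C+c_{j,Z}$ copies output $+1$ and the others output $-1$. The total length is at most
$$q\,(k^d+1)\,2C\le k^{6d+6}\le k^{12d}.$$

Inclusion–exclusion gives
$$\sum_{Z\subseteq B}(-1)^{|Z|}\,\mathbf 1[Z\cap S=\emptyset]\,\mathbf 1[y\notin Z]=\mathbf 1[B\subseteq S\cup\{y\}].\tag{4}$$
We also have $\sum_jp_{B,j}\varphi_j(y)-q=-2q\,\delta_B(y)$. The Hamming distance from the outputs to row $y$ is therefore
$$\frac n2-\sum_{j,Z}c_{j,Z}\,\varphi_j(y)\mathbf 1[y\notin Z]=\frac n2+2q\,\Pi(y).\qquad∎$$

Many of these base classifiers are individually inaccurate, because their purpose is to cancel other votes. The proof does not pass through a bound on $\bar e$.

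## III. Binary Codes

In this section we prove part 2 of Theorem 2. Without zeros, a learner cannot in general test for the labels in $Z$ while also observing another split of the classes. We replace the exact cancellation by an ordering of magnitudes.

**Definition 8.** For $A\subseteq Y$, let $I(A)=\{i:y_i\in A\}$. A score is *admissible* if it has the form
$$y\mapsto\sum_{A\subseteq Y}c_A\mathbf 1[y\in A],$$
where each $c_A$ is a bounded integer-valued function of $x_1,\dots,x_m,x$ and $I(A)$.

Every admissible score is maximized by some binary scheme. Take the column equal to $+1$ on $A$ and $-1$ elsewhere, and repeat it as in Step 3 so that its votes sum to $2c_A$. The Hamming distance to row $y$ is then a constant minus twice the score.

Fix a key $B$. For $A\subseteq Y\setminus B$ and a function $p:2^{[m]}\to\{\pm1\}$, which may depend on $x_1,\dots,x_m,x$, define the admissible score
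$$T_{A,p}(y)=\sum_{Z\subseteq B}(-1)^{|Z|}\,p\big(I(A\cup Z)\big)\,2^{d(m-|I(A\cup Z)|)}\,\mathbf 1[y\in A\cup Z].$$
Its absolute value is at most $R=2^{dt}$.

**Lemma 9.** *If $B\not\subseteq S\cup\{y\}$, then $T_{A,p}(y)=0$. If $B\subseteq S$, the following hold.*

*(a) On $Y\setminus B$ we have $T_{A,p}(y)=c\,\mathbf 1[y\in A]$, where $c$ is a nonzero integer of sign $p(I(A))$.*

*(b) For $y\in B$, the value $T_{\emptyset,p}(y)$ is a nonzero integer of sign $-p(I(\{y\}))$.*

*Proof.* If $a\in B\setminus(S\cup\{y\})$, then for each $Z\not\ni a$ the terms $Z$ and $Z\cup\{a\}$ cancel.

If $B\subseteq S$, then enlarging $Z$ strictly enlarges $I(A\cup Z)$. The smallest contributing set is $Z=\emptyset$ in (a) and $Z=\{y\}$ in (b). Its term is at least $2^d$ times as large in absolute value as each of the fewer than $2^d$ other terms. ∎

*Proof of Theorem 2, part 2.* Put $\ell=\lfloor4\log K\rfloor$. For a key $B$, the members of $W_B$ use at most $tK^3<2^\ell$ labels outside $B$. Give these labels distinct nonzero strings in $\{0,1\}^\ell$, and give all other labels the zero string. Let $A_j$ be the set of labels whose $j$th bit is $1$.

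We encode true and false by $+1$ and $-1$. For $j\in[\ell]$, let $p_j$ be the one-inclusion rule for the functions "$g(v)\in A_j$", with $g\in W_B$. Let $p_0$ be the rule for the single family of all functions "$g(v)=a$", with $g\in W_B$ and $a\in B$. This family has at most $dK^3\le K^4$ members. Each rule takes as input the set of indices of the positive training examples. Define
$$G_B=\sum_{j=1}^{\ell}T_{A_j,p_j}-(2\ell R+1)\,T_{\emptyset,p_0}.$$

Suppose $h|_V\in W_B$. Call $x$ *good for $B$* if:

- $B\subseteq S$;
- for every $j\in[\ell]$, the guess $p_j(I(A_j))$ correctly tells whether $y^*\in A_j$;
- for every $a\in B$, the guess $p_0(I(\{a\}))$ correctly tells whether $y^*=a$.

We claim that, when $x$ is good,
$$G_B(y^*)\ge G_B(y)+1\quad\text{for all }y\ne y^*.\tag{5}$$
By Lemma 9, the function $-T_{\emptyset,p_0}$ is zero outside $B$, negative on $B\setminus\{y^*\}$, and positive at $y^*$ if $y^*\in B$. So if $y$ or $y^*$ lies in $B$, the last term of $G_B$ favors $y^*$ by at least $2\ell R+1$. The other terms offset this by at most $2\ell R$.

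If neither label lies in $B$, Lemma 9(a) gives $T_{A_j,p_j}(y^*)\ge T_{A_j,p_j}(y)$ for every $j$. The inequality is strict for some $j$, because the two labels have different strings. This proves (5).

Now list the keys as $B_1,\dots,B_r$ in order of nonincreasing weight. Let $\Gamma=\ell R+(2\ell R+1)R$, so that $|G_B|\le\Gamma$. We maximize
$$\sum_{u=1}^r(4\Gamma)^{r-u}\Big(G_{B_u}(y)-\Gamma\,\mathbf 1[B_u\subseteq S\cup\{y\}]\Big).$$
This score is admissible, since the term for $Z$ in (4) can be assigned to $A=Y\setminus Z$. Each bracket lies in $[-2\Gamma,0]$ and vanishes unless $B_u\subseteq S\cup\{y\}$.

Let $B_u$ be the first key contained in $h(V)$. It is principal, so $h|_V\in W_{B_u}$. Suppose $x$ is good for it, and let $y\neq y^*$. Earlier terms vanish at $y^*$ and are nonpositive at $y$. Term $u$ favors $y^*$ by at least $(4\Gamma)^{r-u}$. The later terms together offset this by at most
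$$\frac{2\Gamma}{4\Gamma-1}(4\Gamma)^{r-u}<(4\Gamma)^{r-u}.$$
Hence the prediction is correct.

A point that is not fresh is good for $B_u$. For fixed $V$ and $h$, Lemma 5 bounds the number of fresh points that are not good by
$$d+3\ell\log K+4d\log K\le14d^2\log^2(3t).$$
Lemma 6 completes the proof. ∎

## IV. $N$-ary Codes

In this section we show that nothing is lost once the alphabet is slightly larger than the dimension.

**Theorem 10.** *Let $H$ have DS dimension at most $d$, and let $N\ge d+2$. For every deterministic learner $\mathcal A$ using $m$ examples, some $N$-ary scheme with Hamming decoding makes the same predictions as $\mathcal A$ on all samples labeled by $H$.*

*Proof.* For $A\subseteq Y$ with $|A|\le d+1$, let $\psi_A$ be a column that gives each label of $A$ its own symbol and gives all other labels one further symbol.

Fix $x_1,\dots,x_m,x$. For each label $z$, apply Lemma 4 on the training points to the indicator that $\mathcal A$ predicts $z$. We obtain rational coefficients with
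$$\mathbf 1[\mathcal A\text{ predicts }y]=\sum_{T,a,z}\gamma_{T,a,z}\,\mathbf 1[h|_T=a]\,\mathbf 1[y=z].$$
Assign each term to the column with $A=a(T)\cup\{z\}$. Its learner can evaluate the first indicator, and the second depends only on $\psi_A(y)$. The sum thus has the form $\sum_As_A(\psi_A(y))$, where the learner for $A$ can compute $s_A\in\mathbb Q^N$.

Up to renaming the points, only finitely many expansions are needed. After multiplying by a common denominator, we may assume that all entries of all $s_A$ are integers in a fixed range $[-C,C]$. Repeat $\psi_A$ exactly $2N^2C$ times, and let
$$2NC+Ns_A(\sigma)-\sum_\tau s_A(\tau)$$
copies output the symbol $\sigma$. These counts are nonnegative and sum to $2N^2C$. The number of agreements with row $y$ is a constant plus $N\sum_As_A(\psi_A(y))$, so the decoder reproduces $\mathcal A$. ∎

By [13], the multiclass one-inclusion learner makes at most $d$ leave-one-out errors on any sample labeled by $H$. Its error rate is therefore at most $d/(m+1)$. Taking it as $\mathcal A$ proves part 3 of Theorem 2.

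## V. Lower Bounds

In this section we prove part 4 of Theorem 2. We count sign patterns to show that additive schemes have too few behaviors to fit a random class, following the method of [19].

**Definition 11.** Let $x\in[D]$. An *additive rule at $x$* predicts $g(x)$, for $g\in Y^{[D]}$, by choosing a row of least total cost in an $N$-ary matrix $M$. The cost vector of column $j$ may be any function of the restriction of $M_j\circ g$ to $[D]\setminus\{x\}$.

**Lemma 12.** *Let $d\ge32$, $k\ge N^{16}$ and $D=\lfloor\frac d{16}\log_Nk\rfloor$. There is a nonempty class $H\subseteq Y^{[D]}$ of DS dimension at most $d$ such that, at every $x\in[D]$, every additive rule of length at most $k^{d/16}$ errs on at least half of $H$.*

*Proof.* Put $z=k^{d/8}$ and $Q=\lfloor z^2\rfloor$. Then $z\ge2^{64}$, $k\le z^{1/4}$, $N^D\le\sqrt z$ and $D\ge d$. Choose $h_1,\dots,h_Q\in Y^{[D]}$ independently and uniformly.

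A given pair agrees on at least $d$ points with probability at most
$$\binom Ddk^{-d}\le\Big(\frac{e\log k}{16k}\Big)^d\le k^{-d/2}=z^{-4}.$$
There are fewer than $z^4/2$ pairs, so with probability greater than $1/2$ no pair does so. In that case the $h_i$ are distinct. Their DS dimension is also at most $d$, since a pseudo-cube on more than $d$ points contains two distinct patterns that agree on at least $d$ points.

Now fix $x$ and condition on all values away from $x$. By adding columns of cost zero, we may assume $n=\lfloor\sqrt z\rfloor$. There are $N^{kn}\le z^z$ matrices. For each matrix, a rule is specified by $P=nN^{D-1}N\le z$ real costs.

The predictions of the rule on $h_1,\dots,h_Q$ are determined by the signs of the differences between row costs. These differences are $J\le Qk^2$ linear forms on $\mathbb R^P$. Their sign patterns, with zeros allowed, are the faces of a hyperplane arrangement. The number of faces is at most
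$$\sum_{i\le P}2^i\binom Ji\le(2J+1)^P\le z^{3z}.$$
So all rules together produce at most $z^{4z}$ prediction vectors.

The values $h_i(x)$ are still independent and uniform. A fixed vector matches at least half of them with probability at most $2^Qk^{-Q/2}\le2^{-Q}$. A union bound over the vectors and the $D\le z$ points gives failure probability at most $z^{4z+1}2^{-Q}<1/2$. Hence some choice has both properties. ∎

*Proof of Theorem 2, part 4.* We first find $D\ge d(1+\log_N\kappa)/32$ and a class on $[D]$ for which every rule of the permitted length errs on at least half of the targets at every point. There are three cases.

- If $\kappa<N^{16}$, take $D=d$ and $H=\{1,2\}^{[d]}$.
- If $\kappa=k\ge N^{16}$, $d\ge32$ and the length is at most $k^{d/16}$, use Lemma 12.
- If $\kappa=\min\{k,d\}\ge N^{16}$ and the length is unrestricted, use Lemma 12 with label set $[\kappa]$. Deleting the other rows of a matrix cannot spoil a correct prediction. We may then merge equal columns by adding their costs. At most $N^\kappa\le N^d\le\kappa^{d/16}$ columns remain, so the lemma applies.

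Add a point $0$ at which every hypothesis equals $1$. This does not increase the DS dimension. Give each point of $[D]$ probability $\rho=\min\{1/D,1/(2m)\}$, and put the remaining mass on $0$. The test point is a fresh point of $[D]$ with probability
$$D\rho(1-\rho)^m\ge D\rho/2.$$

Condition on such a sequence of points and on the randomness of the scheme. The scheme is then an additive rule at $x$, so it errs on at least half of the targets. By averaging, some target has
$$\mathcal E\ge\frac{D\rho}4\ge\frac18\min\{1,D/m\},$$
which implies (1). ∎

### A. Discussion

Table I collects the bounds for the best scheme on the worst hypothesis class.

| Code | Permitted length | Lower bound | Upper bound |
|---|---|---|---|
| Binary or ternary | from $\lceil16\ln k\rceil$ to $k^{d/16}$ | $d\log k$ | $d\log k$ |
| Ternary | $k^{12d}$ or more | $d\log\min\{k,d\}$ | $d\log\min\{k,m\}$ |
| Binary | unrestricted | $d\log\min\{k,d\}$ | $\min\{d\log k,\ d^2\log^2m\}$ |
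| $(d+2)$-ary | unrestricted | $d$ | $d$ |

*Table I: Bounds on $m\mathcal E$ for $m\ge d\ge32$, up to absolute constants and capped at $m$.*

The first two rows describe the effect of codeword length. A code of logarithmic length is optimal up to a constant among all binary and ternary codes of length at most $k^{d/16}$. When $k$ is superpolynomial in $m$, length $k^{\Theta(d)}$ is necessary and sufficient for a ternary code to improve on its order.

As for the alphabet, suppose $k\ge d$. The optimal rate $O(d/m)$ then requires $N\ge d^{\Omega(1)}$ by (1), and $N=d+2$ suffices.

The first row also shows that the independence assumed in [5] is not generally available for learned classifiers. Run the scheme of Theorem 1, with any length in that row, on the class constructed for $\kappa=k$. For $m\ge d\log k$, some distribution and target give $\mathcal E=\Theta(\bar e)=\Theta(d\log k/m)$. Let $\xi$ be the fraction of wrong base classifiers. A decoding error forces $\xi\ge1/8$, so $\mathbb E\xi^2\ge\mathcal E/64=\Omega(\bar e)$. Pairwise independence would instead give $\mathbb E\xi^2\le\bar e^2+\bar e/n$, which is impossible once $n$ and $m/(d\log k)$ are large.

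## VI. Conclusions and Future Works

We have shown that multiclass learning reduces to separately trained binary classifiers and Hamming decoding, with a logarithmic loss that is bounded independently of the number of classes. At fixed accuracy we determined this loss up to a constant factor for ternary codes. We also located the codeword length at which the dependence on $k$ disappears.

Three questions remain open. First, the ternary bounds do not match when both $k$ and $m$ are superpolynomial in $d$. Second, we do not know whether binary codes need the quadratic dependence on $d$. Third, our upper bounds assume noiseless labels and use base learners that are not computationally efficient. It would be valuable to know what survives under label noise or a limit on running time.

## References

[1] T. Dietterich and G. Bakiri, "Solving multiclass learning problems via error-correcting output codes," *J. Artificial Intelligence Research*, vol. 2, pp. 263–286, 1995.

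[2] E. Allwein, R. Schapire, and Y. Singer, "Reducing multiclass to binary: A unifying approach for margin classifiers," *J. Mach. Learn. Research*, vol. 1, pp. 113–141, 2000.

[3] J. T. Zhou, I. W. Tsang, S.-S. Ho, and K.-R. Müller, "N-ary decomposition for multi-class classification," *Mach. Learn.*, vol. 108, pp. 809–830, 2019.

[4] V. Guruswami and A. Sahai, "Multiclass learning, boosting, and error-correcting codes," in *COLT*, 1999.

[5] H. D. Nguyen, M. S. Khan, N. Kaegi, S.-S. Ho, J. Moore, L. Borys, and L. Lavalva, "Ensemble learning using error correcting output codes: New classification error bounds," arXiv:2109.08967, 2021.

[6] G. Kumoi, H. Yagi, M. Kobayashi, and S. Hirasawa, "The reliability function of error-correcting output codes with noisy binary classifiers," arXiv:2611.33068, 2026.

[7] J. Langford and A. Beygelzimer, "Sensitive error correcting output codes," in *COLT*, 2005.

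[8] A. Beygelzimer, J. Langford, and P. Ravikumar, "Error-correcting tournaments," in *ALT*, 2009.

[9] A. Daniely, S. Sabato, and S. Shalev-Shwartz, "Multiclass learning approaches: A theoretical comparison with implications," in *NIPS*, 2012.

[10] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *COLT*, 2014.

[11] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, "A characterization of multiclass learnability," in *FOCS*, 2022.

[12] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, "An optimal Sauer lemma over k-ary alphabets," arXiv:2604.12952, 2026.

[13] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," arXiv:2604.24749, 2026.

[14] D. Haussler, N. Littlestone, and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, pp. 248–292, 1994.

[15] S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long, "Characterizations of learnability for classes of {0,…,n}-valued functions," *J. Comput. Syst. Sci.*, vol. 50, pp. 74–86, 1995.

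[16] C. Pabbaraju, "Multiclass learnability does not imply sample compression," in *ALT*, 2024.

[17] E. Hou, "Local regularization does not characterize multiclass PAC learnability," arXiv:2607.23449, 2026.

[18] S. Zilles, S. Lange, R. Holte, and M. Zinkevich, "Models of cooperative teaching and learning," *J. Mach. Learn. Research*, vol. 12, pp. 349–384, 2011.

[19] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *FOCS*, 1985.

## Appendix

We recall the proofs of three known statements used above.

*Proof of Lemma 4.* We use induction on $|V|$. The case $|V|\le d$ is immediate. Otherwise no subset of $U$ is a pseudo-cube. By removing members one at a time, we can list $U$ as $g_1,g_2,\dots$, with points $v_1,v_2,\dots$, so that no later member agrees with $g_i$ on $V\setminus\{v_i\}$.

The indicators of agreement with $g_i$ on $V\setminus\{v_i\}$ form a triangular basis for the functions on $U$. Each is a function on $U|_{V\setminus\{v_i\}}$, to which the induction hypothesis applies. Comparing dimensions gives (2). ∎

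*Proof of Lemma 6.* Condition on the multiset of the $t$ sampled points. By exchangeability, each of its $t$ elements is equally likely to be the test point. At most $b$ of them both occur only once and lie in the given set. ∎

*Proof of Theorem 1.* By Hoeffding's inequality, two random rows are at distance less than $n/4$ with probability at most $e^{-n/8}$. A union bound gives the required matrix for $n\ge16\ln k$. A decoding error requires at least $n/8$ bit errors, so Markov's inequality gives $\mathcal E\le8\bar e$.

Suppose $\{M_j\circ h:h\in H\}$ shatters $ud$ points, where $u\ge1$. By (2),
$$2^{ud}\le\binom{ud}dk^d\le(euk)^d.$$
Since $eu\le3\cdot2^{u/2}$, it follows that $u\le2\log(3k)$. Every column therefore induces a class of VC dimension at most $2d\log(3k)$. Lemmas 5 and 6, applied to each column, give $\bar e\le2d\log(3k)/(m+1)$. ∎
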